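# Eventual positivity meets Godunov: the sharp cell Péclet barrier for constant-coefficient Fokker–Planck stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diagonal Frog (DF) schemes studied by Itkin and Kazbek keep second-order accuracy above the cell Péclet number 2 by requiring nonnegativity only for steps above a threshold. We determine how far this relaxation can go if the threshold must not grow with the number of nodes. The setting is the one-dimensional Fokker–Planck equation with constant coefficients on an infinite uniform grid. We prove that the largest cell Péclet number at which a stencil of half-width $m$, exact on quadratics, generates an eventually positive semigroup is $m^{-3/2}e^{\pi\sqrt m}$, up to absolute constant factors. For large $m$ this rate is attained at every fixed order of accuracy, with a threshold bounded by a multiple of the diffusion time across the stencil. For three-point diffusion with fully upwind convection the sharp rate is only linear in $m$, and five-point stencils gain nothing. Above the barrier, a fixed scheme on a long finite mesh has a threshold of at least a fixed fraction of the time needed to cross the domain. On periodic meshes the Padé$(0,2)$ map obeys such a bound for every fixed stencil with positive drift.

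## 1 Introduction

A difference scheme for the Fokker–Planck equation (FPE) should return a nonnegative density, and it should add no diffusion of its own. These requirements conflict when the drift dominates. Let $\mu$ be the drift, $D$ the diffusion coefficient and $h$ the mesh step. A linear semi-discretization that propagates mass, mean and variance exactly can be positive at all times only if the cell Péclet number $P=\mu h/D$ is at most 2, however wide its stencil. This is the convection–diffusion form of Godunov's theorem [4, 5].

The DF schemes of Itkin [2] respond by weakening positivity. For $P>2$ they use a second-order upwind generator $L$. Under a Perron–Frobenius hypothesis on $L$, one has $e^{tL}\ge0$ for all $t$ above a threshold $\tau_0$. Itkin and Kazbek [1] obtain a corresponding threshold $\gamma_r$ for A-acceptable rational maps $r(\gamma L)$ with $0\le r(\infty)<1$. Both thresholds come from convergence to the stationary density on a fixed mesh. In the advection-dominated experiments of [1], those of the exponential and of the Padé$(0,2)$ map lie far above the steps used.

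We ask whether a better generator can remove this defect. More precisely, up to which Péclet number can a stencil of half-width $m$ be accurate and have a threshold independent of the number of nodes? The answer rests on three observations.

### 1.1 Observation $\mathcal A$

If $e^{tL}\ge0$ at a single time, the real part of the symbol $\psi$ of $L$ is largest, on every vertical line, at the real axis. For a stencil of half-width $m$ this forces $|\psi'''|\le m\psi''$ on the real axis. The physical diffusion $\psi''(0)$ therefore gives an upper bound for $\operatorname{Re}(\psi(s)-Ps)$ in the whole plane. Harnack's inequality inside a parabola converts this into a bound on the damping of grid-scale modes, which in turn bounds the drift. The parabola produces the exponent $\pi\sqrt m$.

### 1.2 Eventual positivity and ridge functions

**Positivity of discretizations.** Eventually positive matrix exponentials and semigroups are studied in [7, 8]. The order barrier for unconditionally positive time stepping is due to Bolley and Crouzeix [6], and positivity of Padé$(0,2)$ for the heat equation is examined in [9]. The flux-corrected DF scheme [3] removes the threshold by becoming nonlinear. All schemes considered here are linear.

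**Ridge functions.** Lévy [10] showed that the exponential of a polynomial with some negative coefficients can generate a probability law. Such laws are now called quasi-infinitely divisible [11]. The maximum property in Observation $\mathcal A$ is the classical ridge property [12]. We take the reflection argument that exploits it from Michelen and Sahasrabudhe [13] and Eremenko and Fryntov [14]. Deducing positive coefficients from a strict ridge inequality is a saddle-point argument in the manner of Hayman [15]. For powers of polynomials, see [16, 17].

**The remaining question.** Those works concern positivity criteria and normal approximation. We know of no earlier determination of how large the ratio of mean to variance can be for a given stencil width.

### 1.3 Observation $\mathcal B$

The parabola also suggests an extremal stencil. We build a diffusion stencil that is accurate on long waves and whose damping of the wave number $y$ grows roughly like $\exp\sqrt{\pi m|y|}$. This damping violates the ridge property, but only by an amount that small positive weights near the ends of the stencil can repair. It is strong enough to absorb the dispersive error of a centred difference for the drift.

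### 1.4 Observation $\mathcal C$

Two design choices of [1] forfeit this gain. A stable fully upwind difference is subject to Dahlquist's bound on the error constant [19], so its dispersive error cannot be small. A second-order A-acceptable rational map with $|r(\infty)|<1$ damps long waves in a way that no probability law does, whichever stencil it is applied to.

Our results, all for constant coefficients and uniform grids, are the following.

First, an eventually positive stencil on the line that is exact on quadratics has $P\le9m^{-3/2}e^{\pi\sqrt m}$ (Theorem 3).

Second, for every fixed order and all large $m$, this bound is attained up to a factor depending only on the order, with threshold $O((mh)^2/D)$ (Theorem 4). A half-width of $(1+o(1))\pi^{-2}\log^2P$ is thus necessary and sufficient.

Third, for three-point diffusion with fully upwind convection the sharp barrier is of order $m$ (Theorem 6).

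Fourth, we prove lower bounds, linear in the number of nodes, for $\tau_0$ above the barrier and for $\gamma_r$ of the maps in Observation $\mathcal C$ on periodic meshes (Theorem 7 and Proposition 8).

The construction is asymptotic. Its constants are not optimized, and we do not propose it as a practical scheme.

Section 2 fixes the setting. Section 3 treats the infinite grid, Section 4 treats finite meshes and rational maps, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Spatial discretization: a summary

We consider $\partial_tp=-\mu p'+Dp''$ with constants $\mu\ge0$ and $D>0$. Time is measured in units of $h^2/D$.

**Stencils and symbols.** A stencil of half-width $m$ and its symbol are
$$
(Lp)_j=\sum_{|k|\le m}w_kp_{j-k},\qquad \psi(s)=\sum_{|k|\le m}w_ke^{ks}.
$$
The weights are real, may vanish, and may depend on $P$ in any way. We put $\|w\|=\sum|w_k|$. The stencil is *Metzler* if $w_k\ge0$ for $k\ne0$.

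**Order.** The stencil has *order $2q$* at Péclet number $P$ if
$$
\psi(s)=Ps+s^2+O(s^{2q+1}),
$$
that is, if it is exact on polynomials of degree $2q$. Second order means $\psi(0)=0$, $\psi'(0)=P$ and $\psi''(0)=2$. Schemes with added diffusion, such as exponential fitting, are not second order in this sense. For them Theorem 3 bounds the effective Péclet number $2\psi'(0)/\psi''(0)$. The DF stencil [2] is second order, with symbol
$$
\psi_{\rm DF}(s)=2\cosh s-2+P\left(2e^s-\tfrac12e^{2s}-\tfrac32\right).
$$

**Thresholds.** For an operator or matrix $L$, let $\tau_0(L)$ be the infimum of the $\tau>0$ such that $e^{tL}\ge0$ entrywise for all $t\ge\tau$, with $\inf\emptyset=\infty$. Define $\gamma_r(L)$ in the same way from $r(\gamma L)$. On $\mathbb Z$, the operator $e^{tL}$ is convolution with the kernel $p_k(t)$ given by
$$
e^{t\psi(s)}=\sum_kp_k(t)e^{ks}. \tag{1}
$$
We call the stencil *eventually positive* if $\tau_0(L)<\infty$ on $\mathbb Z$. The kernel of the periodic $n\times n$ matrix $L_n$ is the periodization of $p_k(t)$, and it tends to $p_k(t)$ as $n\to\infty$. Hence $\tau_0(L)=\sup_n\tau_0(L_n)$.

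Let $P_m$ be the supremum of the Péclet numbers of eventually positive second-order stencils of half-width $m$.

**The ridge defect.** Throughout, $s=x+iy$ with $|y|\le\pi$. For an analytic function $\varphi$ that is real on the real axis, put
$$
\mathcal R\varphi(x,y)=\varphi(x)-\operatorname{Re}\varphi(x+iy).
$$
Thus $\mathcal R\psi=\sum w_ke^{kx}(1-\cos ky)$. We call $\psi$ a *ridge symbol* if $\mathcal R\psi\ge0$ everywhere.

## 3 Eventual positivity on the infinite grid

### 3.1 The ridge criterion

**Lemma 1 (Ridge criterion).** *Let $\psi$ be the symbol of a stencil of half-width $m$.*

*(a) If $e^{tL}\ge0$ for some $t>0$, then $\psi$ is a ridge symbol.*

*(b) A ridge symbol satisfies $|\psi'''(x)|\le m\psi''(x)$ for real $x$, and $|\psi'''(x+iy)|\le22m\psi''(x)$ for $|y|\le1/m$.*

*(c) Suppose that $\psi''(0)=2$ and that, for some $\varepsilon>0$,*
$$
\mathcal R\psi(x,y)\ge\varepsilon\left(y^2+\min(y^2,m^{-2})\,e^{\varepsilon m|x|}\right) \tag{2}
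$$
*for all $x$ and $|y|\le\pi$. Then $e^{tL}>0$ for $t\ge Tm^2$, where $T$ depends only on $\varepsilon$.*

*Proof.* See Appendix A.1.

In particular, (2) holds for some $\varepsilon$ whenever $\mathcal R\psi\ge c\,(1-\cos y)\cosh x$ with $c>0$.

**Proposition 2 (Narrow stencils).** *Every ridge symbol of half-width at most 2 is Metzler. Moreover $P_1=P_2=2$, whereas $P_3\ge2.112$.*

*Proof.* See Appendix A.2.

The DF stencil has $w_2=-P/2$, so it is not eventually positive on $\mathbb Z$ for any $P>0$. This is consistent with [1, 2], whose statements concern one finite mesh at a time.

### 3.2 The Péclet barrier

**Theorem 3 (Péclet barrier).** *If a second-order stencil of half-width $m$ satisfies $e^{tL}\ge0$ on $\mathbb Z$ for even one $t>0$, then*
$$
P\le9\,m^{-3/2}e^{\pi\sqrt m}.
$$

*Proof.* See Appendix A.3.

**Theorem 4 (Attainment at every order).** *For each $q\ge1$ there are positive constants $c_q,C_q,m_q$ with the following property. For each $m\ge m_q$ there are an odd symbol $\alpha(s)=s+O(s^{2q+1})$ and an even symbol $\beta(s)=s^2+O(s^{2q+2})$, both of half-width $m$, such that the stencil with symbol $P\alpha+\beta$ satisfies*
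$$
e^{tL}>0\quad\text{whenever}\quad0\le P\le c_q\,m^{-3/2}e^{\pi\sqrt m}\quad\text{and}\quad t\ge C_qm^2 .
$$
*This holds on $\mathbb Z$ and on every periodic mesh.*

*Proof.* See Appendix A.4.

Since $P_m\ge2$ for all $m$, the two theorems give, with absolute implied constants,
$$
P_m\asymp m^{-3/2}e^{\pi\sqrt m}.
$$
The symbols $\alpha$ and $\beta$ do not depend on $P$, and $\alpha$ is a standard centred difference. The gain comes entirely from the choice of the diffusion stencil.

**Corollary 5 (Width and waiting time).** *Fix $q$ and let $P\to\infty$. The least half-width $m$ of an eventually positive stencil of order $2q$ satisfies*
$$
\pi\sqrt m=\log P+3\log\log P+O(1).
$$
*Some stencil of order $2q$ whose half-width obeys this formula has $\tau_0=O(\log^4P)$. Every second-order stencil has $\tau_0\ge\frac18-\frac1P$.*

*Proof.* Only the last claim does not follow directly from Theorems 3 and 4. A nonnegative kernel (1) is a probability law on $\mathbb Z$ with mean $Pt$ and variance $2t$. If $Pt\in\mathbb Z+\frac12$, its variance is at least $\frac14$. For $P>8$ such a time $t$ occurs in $[\frac18-\frac1P,\frac18)$, and there the kernel cannot be nonnegative. ∎

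### 3.3 Upwind stencils

Call a stencil *upwind* if $w_{-1}=1$ and $w_k=0$ for $k<-1$. These are the stencils that, like $\psi_{\rm DF}$, combine three-point diffusion with a fully upwind difference for the drift. Let $P_m^{\rm up}$ be the analogue of $P_m$ for this class.

**Theorem 6 (Upwind barrier).** *There is an absolute $c>0$ such that $cm\le P_m^{\rm up}\le20m$ for all sufficiently large $m$. The upper bound holds for every $m$.*

*Proof.* See Appendix A.5.

Table 1 collects the barriers.

| Second-order stencils of half-width $m$ | Largest cell Péclet number |
|---|---|
| Positive for all $t$, any $m$ | $2$ |
| Eventually positive, $m\le2$ | $2$ |
| Eventually positive and upwind, large $m$ | $\asymp m$ |
| Eventually positive | $\asymp m^{-3/2}e^{\pi\sqrt m}$ |

*Table 1. The barriers on the infinite grid.*

## 4 Finite meshes and rational maps

A mesh of $n$ nodes has length $\ell=nh$. The crossing time $\ell/\mu$ equals $n/P$ in our units.

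### 4.1 The exponential above the barrier

Fix $K\ge1$. A *closure* of $L$ is a real $n\times n$ matrix $L_n$ with $\|L_n\|_1\le K\|w\|$ whose columns $j\in[n/4,3n/4]$ agree with those of $L$. This covers the usual periodic, zero-flux and absorbing closures.

**Theorem 7 (Thresholds above the barrier).** *Fix $m$, $K$ and $P_*>P_m$. There are $c,n_0>0$ such that, for every second-order stencil of half-width $m$ with $P\ge P_*$ and every closure with $n\ge n_0$,*
$$
\tau_0(L_n)\ge c\,n/\|w\|.
$$

*Proof.* See Appendix A.6.

A scheme built from fixed differences for the two derivatives has $\|w\|=O(P)$. Above the barrier its threshold is therefore at least a fixed fraction of $\ell/\mu$, uniformly as $D\to0$. For the DF stencil this applies with any $P_*>2$.

### 4.2 Rational maps

A real rational function $r$ is A-acceptable if $|r|\le1$ on the closed left half-plane.

**Proposition 8 (Thresholds of rational maps).** *Let $r$ be A-acceptable, with $r(z)=e^z+O(z^3)$ and $|r(\infty)|<1$. There is $b_r>0$ such that, for every fixed stencil with $\psi(0)=0$ and $\psi'(0)=P>0$, the periodic matrices satisfy*
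$$
\liminf_{n\to\infty}\frac{\gamma_r(L_n)}{n/P}\ge\frac{b_r}{2\pi}.
$$
*For the Padé$(0,2)$ map one may take $b_r=1$.*

*Proof.* See Appendix A.7.

**Remark (The cost of giving up the exponential).** In the experiments of [1], $\tau_0$ and the Padé threshold are comparable. For the stencils of Theorem 4 on periodic meshes they are not. At fixed $P>0$ the ratio $\gamma_r/\tau_0$ grows at least linearly in $n$. In physical units the exponential is positive for all steps above a fixed multiple of $h/\mu$, while the Padé threshold is at least $(1-o(1))\,\ell/(2\pi\mu)$.

## 5 Discussion and Conclusions

Eventual positivity does overcome the limit $P\le2$ with a threshold independent of the number of nodes. For constant coefficients the new limit is $m^{-3/2}e^{\pi\sqrt m}$ up to a constant, and for large $m$ the order of accuracy affects only that constant. Five-point stencils, upwind stencils and the rational maps of Proposition 8 cannot reach it.

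The barrier also constrains translation-invariant schemes in several dimensions, with or without mixed derivatives, because summing the kernel over the other coordinates gives a one-dimensional kernel. We have not extended Theorem 4 to variable coefficients or to zero-flux boundaries. The exact values of $P_m$ for $m\ge3$, and the existence of $\lim P_m\,m^{3/2}e^{-\pi\sqrt m}$, are also left open.

## References

1. A. Itkin, R. Kazbek, Diagonal Frog meets ADI: trading matrix exponentials for rational maps in the Fokker–Planck equation, arXiv:2608.22703.
2. A. Itkin, Diagonal Frog: high-order positivity-preserving FD schemes for anisotropic Fokker–Planck equations, arXiv:2606.23980.
3. A. Itkin, Flux-Corrected Diagonal Frog: second order and positivity at all time steps, arXiv:2607.20415.
4. S. K. Godunov, A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics, *Mat. Sb.* 47 (1959).
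5. W. Hundsdorfer, J. G. Verwer, *Numerical Solution of Time-Dependent Advection-Diffusion-Reaction Equations*, Springer, 2003.
6. C. Bolley, M. Crouzeix, Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques, *RAIRO Anal. Numér.* 12 (1978).
7. D. Noutsos, M. J. Tsatsomeros, Reachability and holdability of nonnegative states, *SIAM J. Matrix Anal. Appl.* 30 (2008).
8. D. Daners, J. Glück, J. B. Kennedy, Eventually positive semigroups of linear operators, *J. Math. Anal. Appl.* 433 (2016).
9. A. H. Schatz, V. Thomée, L. B. Wahlbin, On positivity and maximum-norm contractivity in time stepping methods for parabolic equations, *Comput. Methods Appl. Math.* 10 (2010).
10. P. Lévy, Sur les exponentielles de polynômes et sur l'arithmétique des produits de lois de Poisson, *Ann. Sci. École Norm. Sup.* 54 (1937).
11. A. Lindner, L. Pan, K. Sato, On quasi-infinitely divisible distributions, *Trans. Amer. Math. Soc.* 370 (2018).
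12. Yu. V. Linnik, I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*, AMS, 1977.
13. M. Michelen, J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.
14. A. Eremenko, A. Fryntov, Stability in the Marcinkiewicz theorem, arXiv:2106.14078.
15. W. K. Hayman, A generalisation of Stirling's formula, *J. Reine Angew. Math.* 196 (1956).
16. V. De Angelis, Asymptotic expansions and positivity of coefficients for large powers of analytic functions, *Int. J. Math. Math. Sci.* (2003).
17. W. Bergweiler, A. Eremenko, Distribution of zeros of polynomials with positive coefficients, *Ann. Acad. Sci. Fenn. Math.* 40 (2015).
18. W. Rogosinski, Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen, *Math. Z.* 35 (1932).
19. G. Dahlquist, A special stability problem for linear multistep methods, *BIT* 3 (1963).

## Appendix A. Proofs of various theorems

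Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We use two elementary inequalities. Taylor's formula in $y$ gives
$$
|\mathcal R\varphi(x,y)|\le\tfrac12y^2\max_{|y'|\le|y|}|\varphi''(x+iy')|. \tag{A1}
$$
For integers $j\ge0$ and $J\ge1$, the standard bound on the Dirichlet kernel gives
$$
\sum_{k=j}^{j+J}(1-\cos ky)\ge J+1-\left|\frac{\sin((J+1)y/2)}{\sin(y/2)}\right|\ge cJ\min(1,J^2y^2). \tag{A2}
$$

### A.1 Proof of Lemma 1

*Part (a).* If all $p_k(t)\ge0$, then (1) gives $|e^{t\psi(x+iy)}|\le e^{t\psi(x)}$.

*Part (b).* Fix $0<\theta<\pi/m$ and, as in [13, 14], put
$$
U(x,y)=\operatorname{Re}\psi(x+iy)-\operatorname{Re}\psi(x+i(2\theta-y)).
$$
This function is harmonic, nonnegative on $y=0$, zero on $y=\theta$, and $O(e^{m|x|})$. Since $m<\pi/\theta$, the Phragmén–Lindelöf principle gives $U\ge0$ for $0\le y\le\theta$. Hence $0\ge U_y(x,\theta)=-2\operatorname{Im}\psi'(x+i\theta)$.

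For real $x$, the function
$$
G(z)=\psi'\!\left(x+\tfrac4m\operatorname{artanh}z\right)-\psi'(x)=\sum_{j\ge1}G_jz^j
$$
therefore has real coefficients and nonnegative imaginary part in the upper half of the unit disc. Such functions satisfy $|G_j|\le jG_1$ [18]. Indeed, $G_j\rho^j=\frac2\pi\int_0^\pi\operatorname{Im}G(\rho e^{i\vartheta})\sin j\vartheta\,d\vartheta$ and $|\sin j\vartheta|\le j\sin\vartheta$. Here $G_1=4\psi''(x)/m$ and $G_2=8\psi'''(x)/m^2$, which proves the first inequality.

If $|s-x|\le2/m$, the corresponding $z$ has $|z|\le\tan\frac12$. Thus
$$
|\psi'(s)-\psi'(x)|\le G_1|z|(1-|z|)^{-2}\le11\psi''(x)/m.
$$
Cauchy's estimate on circles of radius $1/m$ gives the second inequality.

*Part (c).* Letting $y\to0$ in (2) gives $\psi''\ge2\varepsilon$. For each $k\in\mathbb Z$ we can thus choose $x$ with $t\psi'(x)=k$. Put $V=t\psi''(x)$. By (b), $2\varepsilon t\le V\le2te^{m|x|}$. From (1),
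$$
2\pi e^{kx-t\psi(x)}p_k(t)=\int_{-\pi}^{\pi}\exp\bigl(t[\psi(x+iy)-\psi(x)-iy\psi'(x)]\bigr)\,dy .
$$
For $|y|\le1/(22m)$, the exponent differs from $-Vy^2/2$ by at most $\frac{22}6mV|y|^3\le Vy^2/6$. This part of the integral is therefore $\sqrt{2\pi/V}+O(m/V)$. It exceeds $2V^{-1/2}$ when $t\ge Tm^2$ and $T$ is large in terms of $\varepsilon$.

By (2), the rest has modulus at most
$$
\sqrt{\frac{\pi}{\varepsilon t}}\exp\left(-\frac{\varepsilon T}{484}e^{\varepsilon m|x|}\right)\le V^{-1/2}\sqrt{\frac{2\pi}\varepsilon}\exp\left(\frac{m|x|}2-\frac{\varepsilon T}{484}e^{\varepsilon m|x|}\right).
$$
For $T$ large in terms of $\varepsilon$, this is at most $V^{-1/2}$ for all $x$. Hence $p_k(t)>0$. ∎

### A.2 Proof of Proposition 2

For $m\le2$ we have $\mathcal R\psi(x,\pi)=2(w_1e^x+w_{-1}e^{-x})$, so a ridge symbol has $w_{\pm1}\ge0$. Letting $x\to\pm\infty$ at $y=\pi/2$ gives $w_{\pm2}\ge0$. A second-order Metzler stencil has $P=\sum kw_k\le\sum k^2w_k=2$, and the centred three-point stencil attains $P=2$.

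Now take
$$
(w_{-3},w_{-2},w_{-1},w_0,w_1)=\tfrac1{125}(1,\,4,\,-25,\,-230,\,250).
$$
This stencil is second order with $P=264/125=2.112$. With $\rho=e^{-x}$,
$$
\frac{125\,\mathcal R\psi}{\rho(1-\cos y)}=\bigl(\rho(1+2\cos y)+2\bigr)^2+\frac{250}{\rho^2}+4\rho-29 .
$$
Since $250\rho^{-2}+4\rho\ge30$, the right side is at least $(250\rho^{-2}+4\rho)/30$. Thus $\mathcal R\psi\ge c(1-\cos y)\cosh x$, and Lemma 1(c) applies. ∎

### A.3 Proof of Theorem 3

Put $\phi(s)=\psi(s)-Ps$. Lemma 1(a,b) gives $\phi''(x)\le2e^{m|x|}$, and $\phi(0)=\phi'(0)=0$. Therefore
$$
\operatorname{Re}\phi(x+iy)\le\phi(x)\le\frac2{m^2}\left(e^{m|x|}-1-m|x|\right)\le\frac4{m^2}\cosh mx \tag{A3}
$$
for all real $x$ and $y$.

Let $A=\pi\sqrt m+1$ and $\kappa=\pi^2m/A^2=(1-1/A)^2$. On the strip $z=a+ib$, $|b|<\pi/2$, set $s(z)=i\pi z^2/A^2$. There
$$
m|\operatorname{Re}s(z)|\le\kappa|a|,\qquad \cos\kappa b\ge\cos(\kappa\pi/2)\ge1-\kappa\ge1/A .
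$$
By (A3), the harmonic function
$$
H(z)=\frac{4A}{m^2}\operatorname{Re}\cosh\kappa z-\operatorname{Re}\phi(s(z))
$$
is nonnegative on the strip. The map $z\mapsto e^z$ sends the strip onto the right half-plane, where Harnack's inequality gives $H(a)\le e^aH(0)$ for $a\ge0$. Taking $a=Av$, we obtain
$$
-\operatorname{Re}\psi(i\pi v^2)\le4Am^{-2}e^{Av},\qquad0\le v\le1 .
$$

The mean of $\operatorname{Re}\psi$ over a period of any vertical line is $w_0$. On the imaginary axis this gives
$$
-w_0=-\int_0^1\operatorname{Re}\psi(i\pi v^2)\,2v\,dv\le8m^{-2}e^A .
$$
On the line $x=-A/m$, the ridge property and (A3) give
$$
w_0\le\psi(-A/m)\le-PA/m+2m^{-2}e^A .
$$
Hence $P\le10e^A/(mA)\le(10e/\pi)\,m^{-3/2}e^{\pi\sqrt m}$, and $10e/\pi<9$. ∎

### A.4 Proof of Theorem 4

Take $m$ large and set
$$
N=\lfloor\sqrt m\rfloor-1,\qquad M=N^2,\qquad\delta=2\pi/N,\qquad B=e^{\pi N}.
$$
Then $M+N\le m\le2M$, $e^{M\delta}=B^2$ and $B\ge e^{-2\pi}e^{\pi\sqrt m}$. We abbreviate
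$$
X=M|x|,\qquad v=N(\pi-|y|),
$$
and call $|x|\le3\delta/4$ the *inner strip*.

*Step 1: an analytic substitute for $|y|$.* For $|x|\le\delta$ let
$$
\Lambda(s)=\frac\pi2-\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\cosh ks}{k^2\cosh k\delta},\qquad u=\operatorname{Re}\Lambda .
$$
On the lines $x=\pm\delta$, the function $u$ is the periodic extension of $|y|$, which is 1-Lipschitz. The maximum principle, applied to differences of vertical translates, gives $|u_y|\le1$. Comparing $\pm(u-|y_0|)$ with the harmonic function $\delta+((y-y_0)^2-x^2)/(2\delta)$ and setting $y=y_0$ gives $\bigl|u-|y|\bigr|\le\delta$.

The nonnegative harmonic functions $1\pm u_y$ equal 1 on $y=\pm\pi$. In the inner strip, Harnack's inequality on discs of radius $\delta/4$ bounds their logarithmic gradients by $8/\delta\le2N$. Hence $|u_y|\le1-e^{-2v}$ there. Since $\operatorname{Im}\Lambda=0$ on $x=0$, the Cauchy–Riemann equations give $|\operatorname{Im}\Lambda|\le|x|$ for $|x|\le\delta$, and
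$$
|\operatorname{Im}\Lambda|\le(1-e^{-2v})|x|\quad\text{in the inner strip.} \tag{A4}
$$

*Step 2: the damping function.* Define
$$
f=g\sinh g,\qquad g^2=\pi M(\Lambda-3\delta),\qquad g=a+ib,\quad a\ge0 .
$$
As $f$ is an entire function of $g^2$, it is analytic for $|x|<\delta$ and continuous up to the boundary. It is even, $2\pi i$-periodic and real on the real axis. Step 1 gives
$$
\pi M(|y|-4\delta)\le a^2-b^2\le\pi M(|y|-2\delta),\qquad Y:=\frac2\pi a|b|\le X. \tag{A5}
$$
Consequently $|g|\le\pi N$, $|f|\le\pi NB$ and $a\ge N(|y|-4\delta)=\pi N-v-8\pi$.

We claim that in the inner strip
$$
\operatorname{Re}f\ge cNBe^{-3v}-C(e^X+N). \tag{A6}
$$
We have $\operatorname{Re}f=a\sinh a\cos b-b\sin b\cosh a$. Suppose first that $a\ge5$, and put $d=a-Y$.

If $d\ge0$, then $|b|\le\pi/2$ and $a\cos b\ge a(1-2|b|/\pi)=d$, so $\operatorname{Re}f\ge(d-2)\sinh a$. For $d\ge4$ this is at least $de^a/5$, and for $d\le4$ we have $e^a\le e^4e^X$.

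If $d<0$, then $a\cos b\ge-\frac\pi2|d|$ and $|b|\le\frac\pi2(1+|d|)$. Thus $\operatorname{Re}f\ge-C(1+|d|)e^a\ge-Ce^Y$.

In both cases, with $d_+=\max(d,0)$,
$$
\operatorname{Re}f\ge\tfrac15d_+e^a-Ce^X .
$$
By (A4), $e^{-2v}Y\le X-Y$. For either sign of $d$ this implies $e^{-2v}a\le2d_++X-a$. Multiplying by $e^a$ and using $(X-a)e^a\le e^X$, we obtain
$$
e^{-2v}ae^a\le10\operatorname{Re}f+C(e^X+N).
$$
This also holds for $a\le5$, because then $|f|\le CN$. If $v\le\pi N/2$, the left side is at least $cNBe^{-3v}$. If $v>\pi N/2$, then $NBe^{-3v}\le1$. This proves (A6).

*Step 3: bounds near the real axis.* For $|x|\le\delta$ and $|y|\le2\delta$, (A5) gives $|g^2|\le CN$ and $a\le|b|$. Hence $a\le\sqrt{\pi X/2}\le X/8+\pi$.

Restrict now to the inner strip with $|y|\le\delta$. There $|g^2|\ge2\pi^2N$, and Cauchy's estimates give $(g^2)'=O(N^2)$ and $(g^2)''=O(N^3)$. A local branch of $g$ therefore has $g'=O(N^{3/2})$ and $g''=O(N^{5/2})$. By Young's inequality, in this region
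$$
|f|\le CN^{1/2}e^{X/8}\le C(N+e^X),\qquad|f''|\le CN^{7/2}e^{X/8}\le C(M^2+e^X). \tag{A7}
$$

*Step 4: truncation.* Write $f=\sum f_ke^{ks}$. The coefficients are real, $f_{-k}=f_k$, and $|f_k|\le\pi NBe^{-|k|\delta}$. Let $F=\sum_{|k|\le M}f_ke^{ks}$. In the inner strip,
$$
|f''-F''|\le2\pi NB\,e^{X-M\delta}\sum_{j\ge1}(M+j)^2e^{-j\delta/4}\le CN^6B^{-1}e^X\le e^X. \tag{A8}
$$
Outside it, $|k|(|x|-\delta)\le X-\frac34M\delta$ for $|k|\le M$, so
$$
|F''|\le CN^7B^{-1/2}e^X\le e^X. \tag{A9}
$$

*Step 5: the drift.* Let $\alpha$ be the centred difference of order $2M$, defined by $\alpha(0)=0$ and
$$
\alpha'(s)=1-\kappa_M\bigl(-\sinh^2(s/2)\bigr)^M,\qquad\kappa_M=4^M\Big/\binom{2M}M\le2N .
$$
The right side has zero constant term as a Laurent polynomial in $e^s$. So $\alpha$ is an odd symbol of half-width $M$. Recall that $|\sinh(s/2)|^2=\sinh^2(x/2)+\sin^2(y/2)$.

We have $|\alpha''|\le2N^3\cosh^{2M}(x/2)$. The function $e^{-X}\cosh^{2M}(x/2)$ decreases in $|x|$ and is at most $CB^{-3/2}$ at $|x|=3\delta/4$. In the inner strip with $|y|\le\delta$, we have $|\sinh(s/2)|\le\frac12$ and $|\alpha''|\le CN^34^{-M}$. Hence
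$$
NB|\alpha''|\le e^X\quad\text{if }|x|\ge3\delta/4\text{ or }|y|\le\delta. \tag{A10}
$$
Throughout the inner strip, $\cos(y/2)\ge v/(\pi N)$ gives
$$
|\alpha'-1|\le2N\exp\bigl(M\sinh^2(x/2)-M\cos^2(y/2)\bigr)\le CNe^{-v^2/\pi^2}\le CNe^{-3v}.
$$
The function $\alpha(s)-s$ is purely imaginary on $x=0$. Integrating horizontally gives $|\operatorname{Re}(\alpha(s)-s)|\le Ce^{-3v}$. Since $\mathcal Rs=0$ and $v$ is largest at $y=0$,
$$
|\mathcal R\alpha|\le Ce^{-3v}\quad\text{in the inner strip.} \tag{A11}
$$

Put $W=M^2y^2+\min(1,My^2)e^X$, so that $y^2e^X\le\pi^2W$. For a small absolute $c_*\in(0,1]$ and all $0\le\lambda\le c_*NB$, we claim that
$$
\mathcal R(\lambda\alpha-F)\ge-CW\quad\text{everywhere.} \tag{A12}
$$
Outside the inner strip, and inside it for $|y|\le\delta$, this follows from (A1) and (A7)–(A10). In the remaining region, (A6)–(A8) and (A11) give
$$
\mathcal R(\lambda\alpha-F)\ge(cNB-C\lambda)e^{-3v}-C(e^X+N).
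$$
The first term is nonnegative for small $c_*$, and $e^X+N\le W$ because $|y|\ge\delta$.

*Step 6: restoring the ridge property.* Let
$$
E(s)=M^2\cosh s+\frac1N\sum_{k=M}^{M+N}\cosh ks+\frac1M\sum_{M/2\le k\le M}\cosh ks .
$$
By (A2), $\mathcal RE\ge c\bigl(W+\min(1,M^2y^2)e^{X/2}\bigr)$. Let $\chi=C_*E-F+\text{const}$, with $\chi(0)=0$ and $C_*$ a large absolute constant. By (A12),
$$
\mathcal R(\lambda\alpha+\chi)\ge M^2y^2+2\min(1,M^2y^2)e^{X/2}. \tag{A13}
$$
By (A7) and (A8), $|\chi''|\le CM^2$ on the disc $|s|\le1/M$. Hence $|\chi^{(j)}(0)|\le C\,j!\,M^j$ for $j\ge2$.

*Step 7: the order conditions.* In this step constants may depend on $q$. An even analytic function vanishing at 0 is locally a power series in $\zeta=2-2\cosh s$. In particular,
$$
s^2=-\sum_{j\ge1}\frac{2\zeta^j}{j^2\binom{2j}j}.
$$
Let $\Gamma$ be this series truncated at $j=q$, so that $\Gamma(s)=s^2+O(s^{2q+2})$. The quotient $\mathcal R\Gamma/(1-\cos y)$ is continuous and is at least 2 on $x=0$. So it is at least 1 for $|x|\le x_0$, with some $x_0=x_0(q)>0$.

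Let $\nu=\lfloor\epsilon M\rfloor$, where $\epsilon\le1/(4q)$ is chosen below and $m$ is large in terms of $\epsilon$. Let $\Omega$ be the polynomial in $\zeta$ of degree at most $q$ with $\Omega(s)=\chi(s/\nu)+O(s^{2q+2})$. By Step 6 its coefficients are $O(\epsilon^{-2q})$. Thus, with $R=C\epsilon^{-2q}$,
$$
|\mathcal R\Omega|\le R\,e^{q(|x|-x_0)}(1-\cos y).
$$
Put $\omega(s)=R\,\Gamma(\nu s)-\Omega(\nu s)$, an even symbol of half-width $q\nu\le M$. For $\nu|x|\le x_0$ we have $\mathcal R\omega\ge0$. Otherwise $X\ge x_0/\epsilon$, and
$$
|\mathcal R\omega|\le C\epsilon^{-2q}e^{X/4}\min(1,M^2y^2)\le e^{X/2}\min(1,M^2y^2),
$$
provided $\epsilon=\epsilon(q)$ is so small that $C\epsilon^{-2q}\le e^{x_0/(4\epsilon)}$.

Finally set
$$
\beta=\frac{\chi+\omega}{R\nu^2}=s^2+O(s^{2q+2}),\qquad P=\frac{\lambda}{R\nu^2}.
$$
Since $R\nu^2\le CM^2$, the admissible values of $P$ include $[0,cN^{-3}B]$, and hence $[0,c_qm^{-3/2}e^{\pi\sqrt m}]$. By (A13),
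$$
\mathcal R(P\alpha+\beta)\ge c\left(y^2+\min(y^2,M^{-2})e^{M|x|/2}\right).
$$
This gives (2) with $\varepsilon$ depending only on $q$. Lemma 1(c) proves the theorem on $\mathbb Z$, and periodization proves it on periodic meshes. ∎

### A.5 Proof of Theorem 6

*Upper bound.* We adapt Dahlquist's argument [19]. The function $\Psi=\psi+2\sinh s$ is a polynomial in $e^s$ with $\Psi(0)=0$ and $\Psi'(0)=P+2$. On the imaginary axis $\operatorname{Re}\Psi=\operatorname{Re}\psi\le0$. So $-1/\Psi$ has positive real part in the disc $|e^s|<1$. Its Herglotz measure has an atom of mass $1/(2(P+2))$ at the point 1. Therefore
$$
-\Psi(-\xi)\le2(P+2)\tanh(\xi/2),\qquad\xi>0 .
$$
With $\phi=\psi-Ps$ and $0<\xi\le1$, this yields
$$
\phi(-\xi)\ge P\bigl(\xi-2\tanh(\xi/2)\bigr)\ge P\left(\frac{\xi^3}{12}-\frac{\xi^5}{120}\right)\ge\frac3{40}P\xi^3 .
$$
At $\xi=1/m$, (A3) gives $\phi(-\xi)\le2(e-2)/m^2$. Hence $P\le20m$.

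*Lower bound.* Let $M=\lfloor m/6\rfloor\ge2$ and $\theta_k(s)=k^2e^s-e^{ks}$. Note that $\theta_k'(0)=k^2-k$ and $\theta_k''(0)=0$. Put
$$
S=\frac M{150}\theta_2+\sum_{k=1}^Mk^{-3}\theta_k,\qquad E=e^s+M^{-3}\sum_{k=3M}^{6M}e^{ks}.
$$
For $x\le0$, every $\mathcal R\theta_k$ is nonnegative. Let $x>0$, $X=Mx$ and $W=y^2+\min(y^2,M^{-2})e^{3X}$. By (A2), $\mathcal RE\ge cW$. We show that $\mathcal RS\ge-CW$.

For $k\le M$,
$$
\mathcal R\theta_k\ge\bigl[k^2(1-\cos y)-(1-\cos ky)\bigr]-kxe^X(1-\cos ky).
$$
The bracket is nonnegative, and it is at least $k^2y^2/\pi^2$ when $k|y|\ge5$. Also $\sum_{k\le M}k^{-2}(1-\cos ky)\le CM|y|\min(|y|,M^{-1})$. Since $Xe^X|y|\min(|y|,M^{-1})\le CW$, we obtain
$$
\sum_{k\le M}k^{-3}\mathcal R\theta_k\ge\pi^{-2}y^2\log_+(M|y|)-CW .
$$
Next, $\mathcal R\theta_2\ge-2xe^{2x}y^2$. For $x\ge1$ this gives $M\mathcal R\theta_2\ge-CW$, because $M^3xe^{2x}\le X^3e^X$. For $x\le1$ it gives $\frac M{150}\mathcal R\theta_2\ge-\pi^{-2}Xy^2$. Moreover,
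$$
Xy^2\le y^2\log_+(M|y|)+W,
$$
because $X>\log_+(M|y|)$ implies $y^2\le e^{2X}\min(y^2,M^{-2})$. Thus $\mathcal RS\ge-CW$.

For a large absolute $C_*$, the symbol $\psi_+=S+C_*E$ therefore satisfies $\mathcal R\psi_+\ge e^x(1-\cos y)$ for all $x$. Also $0<\psi_+''(0)\le C$ and $\psi_+'(0)\ge M/75$. Let
$$
\psi=e^{-s}+\psi_+/\psi_+''(0)+\text{const},\qquad\psi(0)=0 .
$$
This is a second-order upwind symbol with $P\ge cm-1$ and $\mathcal R\psi\ge c(1-\cos y)\cosh x$. Lemma 1(c) applies. ∎

### A.6 Proof of Theorem 7

Rescale time so that $\|w\|=1$. The rescaled symbols lie in the compact set $\mathcal K$ of symbols of half-width $m$ with
$$
\|w\|=1,\qquad\psi(0)=0,\qquad0\le P_*\psi''(0)\le2\psi'(0).
$$
This set contains no ridge symbol. If a ridge symbol in $\mathcal K$ had $\psi''(0)=0$, Lemma 1(b) would give $\psi''\equiv0$ and hence $\psi\equiv0$. If it had $\psi''(0)>0$, we could add a small multiple of $\cosh s-1$ and renormalize. Lemma 1(c) would then give an eventually positive second-order stencil with $P>P_m$.

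By compactness there are $R,\eta>0$ such that each $\psi\in\mathcal K$ has a point with $|x|\le R$ and $\mathcal R\psi(x,y)\le-\eta$.

Let $j=\lceil n/2\rceil$, $t=cn$ and $\Phi(s)=\sum_k(e^{tL_n})_{kj}e^{(k-j)s}$. For large $n$, the exponential series of $\Phi(s)$ and $e^{t\psi(s)}$ agree in all terms of degree $l\le n/(5m)$. For $l>n/(5m)$ and $|x|\le R$, the $l$-th term of either series has modulus at most
$$
\frac{(tKe^{5Rm})^l}{l!}\le\bigl(5\,e\,m\,c\,Ke^{5Rm}\bigr)^l\le e^{-5ml},
$$
where the last inequality fixes $c=c(m,K,R)$. Thus $|\Phi(s)-e^{t\psi(s)}|\le4e^{-n}$. The same choice gives $e^{t\psi(x)}\ge e^{-n}$.

If $e^{tL_n}\ge0$, then $|\Phi(x+iy)|\le\Phi(x)$. At the point chosen above this gives $e^{t\psi(x)}(e^{\eta t}-1)\le8e^{-n}$, so $e^{\eta cn}\le9$. That is false for large $n$. Hence $\tau_0(L_n)\ge cn$. ∎

### A.7 Proof of Proposition 8

Let $\Delta(b)=1-|r(ib)|^2$. This function is real analytic, nonnegative, not identically zero, and $O(b^3)$ at 0. Hence $\Delta(2b)>4\Delta(b)$ on some interval $0<b<b_r$. For Padé$(0,2)$ we have $\Delta(b)=b^4/(4+b^4)$, and the inequality holds for $0<b<1$.

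Fix such a $b$ and put $\gamma=bn/(2\pi P)$. Suppose that $r(\gamma L_n)$ is defined and nonnegative. Its columns are then translates of a probability law on $\mathbb Z/n\mathbb Z$ with Fourier coefficients $\varphi_j=r(\gamma\psi(2\pi ij/n))$. Apply $1-\cos2\vartheta\le4(1-\cos\vartheta)$ to the difference of two independent samples from this law. This gives
$$
1-|\varphi_2|^2\le4(1-|\varphi_1|^2).
$$
As $n\to\infty$ we have $\varphi_j\to r(ijb)$, so this inequality fails for large $n$. Hence $\gamma_r(L_n)\ge bn/(2\pi P)$ for large $n$. Letting $b\uparrow b_r$ completes the proof. ∎
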